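\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\p}{P}
\DeclareMathOperator{\tr}{tr}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\law}{\mathcal{L}}

\begin{document}

\title{The Price of Robustness in Discriminating between Long-Range Dependence and Changes in Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
Rank tests for telling a change in mean from long-range dependence are used because they resist outliers and heavy tails. We ask how much information has to be given up for this. A Gaussian series has an unknown spectral density, with short or long memory, and finitely many changes in mean of size at most $n^{-\delta}$. It is passed through an unknown increasing function, and an adversary then replaces $n^{\kappa}$ of the $n$ observations. From the ranks of the corrupted sample we generate a new series whose law, up to location and scale, is asymptotically equal in total variation to that of the clean Gaussian series. Hence every affine invariant test or estimator has a robust rank version with asymptotically the same distribution, uniformly over a nonparametric class. If $\delta<1/2$ and the short-memory part of the spectrum is smooth enough, this is possible for all $\kappa<\delta$ and impossible for all $\kappa>\delta$.
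\end{abstract}

\section{Introduction}

A short-range dependent series with a non-constant mean can look like a stationary series with long memory, see \citet{Bhattacharya} and \citet{Kuensch}. \citet{Berkes} separated the two explanations by splitting the sample at an estimated change-point and computing a CUSUM statistic on each part. A few outliers can destroy the power of this test. \citet{Gerstenberger} therefore replaced the CUSUM statistic by the Wilcoxon statistic, which uses only the ranks. In her simulations the rank test is almost unaffected by outliers, and on clean Gaussian data it is nearly as powerful as the CUSUM test.

This raises a question that does not concern one pair of tests. Can a robust procedure, applied to distorted and contaminated data, do everything that could have been done with the clean Gaussian data? If so, how many outliers can it absorb?

Partial answers are known without outliers. For Gaussian long-memory data, \citet{DRT} showed that the Wilcoxon change-point test has asymptotic relative efficiency one with respect to the CUSUM test, and \citet{BW} extended this to other scores. For independent observations, \citet{BR}, \citet{HNW} and \citet{Segers} determined the information that ranks carry about a finite-dimensional parameter in transformation and Gaussian copula models. \citet{CWY} obtained efficient estimators for Markov copula models. These results concern particular tests or local parameters. Comparisons of whole experiments were given by \citet{GNZ} for clean Gaussian series with short memory, and by \citet{CZ} for regression with independent heavy-tailed errors. For change-points under adversarial contamination, \citet{LY} obtained nearly optimal rates for independent data. We know of no result that compares a whole contaminated time series experiment with the clean one.

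In this paper we show that, for Gaussian subordinated series, robustness costs asymptotically nothing. In smooth models the critical number of outliers is, up to a factor $n^{o(1)}$, the reciprocal of the largest admissible change in mean.

\subsection*{Rank-based resampling procedure}

Let $Y_i=m_i+\xi_i$, where $(\xi_i)$ is a stationary Gaussian process with memory parameter $d$. Apart from the outliers we observe $X_i=G(Y_i)$, with $G$ increasing and unknown. The leading example is the test of\par\bigskip
\hspace*{15pt}{\boldmath$H_0$}: $d=0$ and $(m_i)$ has a change at an unknown time\par\bigskip
\noindent against\par\bigskip
\hspace*{15pt}{\boldmath$H_1$}: $d>0$ and $(m_i)$ is constant.\par\bigskip

Instead of a new test statistic we construct a new sample. First, we look for any series that is typical for some parameter of the model and is ordered like the data outside a small set of times. Next, we record its parameter, its whitened autocovariances and its block averages, all perturbed by noise. Finally, we draw a Gaussian series $Y^*$ conditionally on this record. Any Gaussian procedure can then be applied to $Y^*$.

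The main difficulty is to show that the first step recovers $Y$ accurately. Under long memory the empirical distribution function converges only at the rate $n^{d-1/2}$, so the usual comparison with normal scores is too crude. We prove instead that two typical series with nearly the same ordering nearly coincide, up to an affine map, however strong the memory is.

Several devices are borrowed. The search for a well-behaved sample near the observed one is in the spirit of \citet{SCV}. Masking small perturbations by noise comes from differential privacy, see \citet{MT} and \citet{DL}. The use of a pilot estimator whose law hardly depends on the sample follows \citet{ILPS}.

Section \ref{sec:main} contains the assumptions, the two main theorems and their consequences. Section \ref{sec:proofs} contains the exact definition of the procedure and the proofs.

\section{Definitions, assumptions and main results}\label{sec:main}

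Integrals over the frequency $\lambda\in[-\pi,\pi]$ are taken with respect to $d\lambda/2\pi$. For a function $h$ with Fourier coefficients $h_j$ we put
\[
\|h\|_{(\beta)}^2=\sum_j(1+|j|)^{2\beta}|h_j|^2,\qquad \|h\|_{\W}=\sum_j|h_j|.
\]
For $y\in\mathbb R^n$ with average $\bar y$, the standardized series is $y^\circ=(y-\bar y)/\|y-\bar y\|_2$. We write $\law$ for the law of a random variable and $\|\cdot\|_{\TV}\in[0,1]$ for the total variation distance. We fix constants
\[
0\le\bar d<1/2,\quad \beta>1/2,\quad M>0,\quad K\in\{0,1,2,\dots\},\quad 0<\delta\le1/2,\quad \kappa\ge0 .
\]

\subsection*{Clean series: short or long memory with changes in mean}

\begin{assumption}\label{A1}
$Y_i=m_i+\xi_i$, $i=1,\dots,n$, where the following holds.
\begin{enumerate}[a)]
\item $(\xi_i)$ is a stationary Gaussian process with mean zero, variance one and spectral density
\[
f(\lambda)=|1-e^{i\lambda}|^{-2d}e^{g(\lambda)},\qquad 0\le d\le\bar d,\quad \|g\|_{(\beta)}\le M.
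\]
\item The vector $m$ has at most $K$ jumps, and $\|m\|_\infty\le\Delta_n=n^{-\delta}$.
\end{enumerate}
\end{assumption}

The parameter is $\theta=(f,m)$. There is no condition on the positions of the changes and no lower bound on their sizes. Changes and long memory may occur together. If $K=0$, one may take $\delta=1/2$.

\subsection*{Observed series: unknown marginal distribution and outliers}

\begin{assumption}\label{A2}
There is a strictly increasing function $G$ such that $X_i=G(Y_i)$ for all but at most $k=\lfloor n^\kappa\rfloor$ indices $i$.
\end{assumption}

No moments of $X_i$ are required. The positions and values of the outliers may depend on $\theta$, on the whole series $Y$ and on further random variables. They may not depend on the random numbers that the statistician draws afterwards. We write $R(X)$ for the vector of ranks, with ties broken by time. Suprema below run over all $\theta$, $G$ and contamination rules allowed by Assumptions \ref{A1} and \ref{A2}.

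\subsection*{Main results}

\begin{theorem}\label{thm1}
Suppose that
\begin{equation}\label{cond}
\kappa<\min\{\delta,\kappa_\beta\},\qquad\text{where}\quad \kappa_\beta=\frac{2\beta-1}{4\beta+4}.
\end{equation}
Then there is a randomized rule, depending only on $n$ and the fixed constants, that turns $R(X)$ into a series $Y^*\in\mathbb R^n$ such that
\begin{equation}\label{claim1}
\sup\big\|\law\big((Y^*)^\circ\big)-\law(Y^\circ)\big\|_{\TV}\to0,\qquad n\to\infty .
\end{equation}
Moreover, if $\mathcal K(r)$ denotes the law of the output for the input $r$, then
\begin{equation}\label{claim2}
\sup\E\big\|\mathcal K(R(X))-\mathcal K(R(Y))\big\|_{\TV}\to0 .
\end{equation}
\end{theorem}

The standardization in (\ref{claim1}) reflects that ranks do not see location and scale. Statement (\ref{claim2}) says that for most samples the outliers have no visible effect on the output.

Call a statistic \emph{invariant} if it is unchanged by increasing affine maps of the data. Such a statistic is a function of $Y^\circ$, so we obtain the following.

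\begin{corollary}\label{cor}
Let (\ref{cond}) hold. For every sequence of invariant tests $\phi_n$, the rank tests $\phi_n^*=\E(\phi_n(Y^*)\mid R(X))$ satisfy
\[
\sup\big|\E\phi_n^*-\E\phi_n(Y)\big|\to0 .
\]
For every sequence of invariant statistics $S_n$, the laws of $S_n(Y^*)$ and $S_n(Y)$ merge in total variation, uniformly.
\end{corollary}

The CUSUM-type test of \citet{Berkes} and the Wilcoxon-type test of \citet{Gerstenberger} are invariant. So are the usual estimators of the change-points and of $d$, and Gaussian likelihood ratio tests with unknown level and scale. In particular, whatever size and power an invariant test of $H_0$ against $H_1$ attains on clean Gaussian data, a rank test attains them asymptotically on the contaminated data. This includes local alternatives.

For another example, take $K=0$ and FARIMA$(0,d,0)$ noise with $0<d<\bar d$. Here $g$ is constant, so $\beta$ is arbitrary. By \citet{FT}, the Whittle estimator computed from $Y^*$ satisfies $\sqrt n(\hat d-d)\xrightarrow{d}N(0,6/\pi^2)$ for every $G$ and every $\kappa<1/2$.

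Since $R(Y)$ is a function of $Y^\circ$, Theorem \ref{thm1} also shows that observing $R(Y)$ and observing $Y^\circ$ are asymptotically equivalent in Le Cam's sense, over the whole parameter set.

The next theorem limits the number of outliers that any method can absorb.

\begin{theorem}\label{thm2}
Suppose that $K\ge1$ and $\kappa>\delta$, or that $\kappa>1/2$. Let $Y^*$ be produced from $X_1,\dots,X_n$ by any randomized rule. Then, even if $G$ is known to be the identity,
\[
\liminf_{n\to\infty}\ \sup\big\|\law\big((Y^*)^\circ\big)-\law(Y^\circ)\big\|_{\TV}\ge1/2 .
\]
\end{theorem}

Note that $\kappa_\beta$ is positive for all $\beta>1/2$ and tends to $1/2$ as $\beta\to\infty$. If $K\ge1$ and $\kappa_\beta\ge\delta$, the two theorems identify the critical exponent as $\kappa=\delta$.

\begin{remark}
The procedure shows what is statistically possible. Its first step is an exhaustive search, and we do not give an efficient algorithm. We do not claim that $\kappa_\beta$ is optimal, and the case $\kappa=\delta$ is not treated. The null hypothesis of \citet{Gerstenberger} allows general near epoch dependent noise with additive changes. Our noise is Gaussian subordinated, and the changes act before the transformation $G$. The two forms of change agree for Gaussian data.
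\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm1}}

All estimates are uniform in the parameters and hold for large $n$. We use a small number $\epsilon>0$, which is chosen last, and put $L=n^\epsilon$. Constants $C$ may depend on $\epsilon$ and on the fixed constants. Exponents $c>0$ do not depend on $\epsilon$. We write
\[
a\prec b\quad\text{or}\quad a=O_\prec(b)\qquad\text{if}\quad |a|\le CL^{C'}b
\]
with a numerical constant $C'$. Every power of $\log n$ is $\prec1$. Only finitely many values $C'$ occur, so $a\prec n^{-c}$ implies $|a|\le n^{-c/2}$ once $\epsilon$ is small.

We identify $x\in\mathbb R^n$ with the function $x(\lambda)=\sum_{j=1}^n x_je^{ij\lambda}$. For a real even function $h$ let
\[
\langle x,y\rangle_h=\int x\,\overline{y}\,h=x^\top\Gamma(h)y,
\]
where $\Gamma(h)$ is the Toeplitz matrix of $h$. For $h>0$, $\|\cdot\|_h$ is the norm of $L^2(h)$. We always write $w=1/f$ and $\Sigma=\Gamma(f)$, and $\gamma_j$ are the autocovariances.

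It is convenient to remove the pole of $f$. Let $A=6/(1-2\bar d)$, $\rho=1-n^{-A}$ and
\[
\omega(\lambda)^2=|1-\rho e^{i\lambda}|^2=(1-\rho)^2+\rho|1-e^{i\lambda}|^2 .
\]
Splitting the integral at $|\lambda|=n^{-A/2}$ gives $\int|f-\omega^{-2d}e^g|\le Cn^{-3}$. Both spectral densities are bounded below, so the corresponding laws of $Y$ differ by $o(1)$ in total variation. After renormalizing the variance and increasing $M$, we may therefore assume that
\[
f=\omega^{-2d}e^g,\qquad \textstyle\int f=1 .
\]
Let $\mathcal F$ be the set of multiples of these functions by factors in $[1,4]$. Its members are always given together with their value of $d$. We use the Sobolev norm $\|\cdot\|_*=\|\cdot\|_{(\beta')}$ with $\beta'=1/2+\epsilon/A<\beta$. It satisfies $\|h\|_{\W}\le C\|h\|_*$ and $\|h_1h_2\|_*\le C\|h_1\|_*\|h_2\|_*$.

Let $\ell=\lfloor n^{\kappa+\delta}\rfloor$. Then
\begin{equation}\label{ell}
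k\ell^{-1/2}+\Delta_n\ell^{1/2}\le Cn^{-(\delta-\kappa)/2}.
\end{equation}
Divide $\{1,\dots,n\}$ into \emph{blocks} of lengths between $\ell$ and $2\ell$. The projection $\Pi$ replaces each coordinate of a vector by its block average. Finally, with $\alpha\in(0,1/4]$ from Lemma \ref{lem:block} below, put
\[
\tau=n^{c_1},\qquad c_1=\tfrac15\min\{\kappa_\beta-\kappa,\ \alpha(\delta-\kappa)\}.
\]

An affine map $x\mapsto ax+b$ acts on a triple $(f,m,y)$ by sending it to $(a^2f,am+b,ay+b)$. The theorem rests on two lemmas, proved in Sections \ref{sec:l1} and \ref{sec:l2}. The first says that the ordering determines a typical series.

\begin{lemma}\label{lem1}
There are sets $\mathcal A_\theta\subset\mathbb R^n$ such that $Y\in\mathcal A_\theta$ with probability $1-o(1)$ under $\theta$, and the following holds. Let $y\in\mathcal A_{(f,m)}$ and $y'\in\mathcal A_{(f',m')}$ be ordered alike outside at most $2k$ indices. Then there is an affine map, with slope $1+o(1)$ and intercept $o(1)$, that sends $(f',m',y')$ to a triple $(\tilde f,\tilde m,\tilde y)$ with
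\begin{equation}\label{rig1}
\sup_j\big|(\log\tilde f-\log f)_j\big|\prec n^{-1/2},\qquad \|\tilde m-m\|_w\prec1 .
\end{equation}
Moreover, $u=\tilde y-y$ satisfies, for all real even $h$,
\begin{equation}\label{rig2}
\|u\|_2^2\prec k,\qquad \|\Pi u\|_2\prec k\ell^{d-1/2},\qquad \langle u,y-m\rangle_{wh}\prec k\|h\|_{\W}.
\end{equation}
\end{lemma}

We can now define the procedure. All noise variables in it are independent.

\begin{enumerate}[1.]
\item For each rank vector fix a triple $(f',m',y')$ such that $y'\in\mathcal A_{(f',m')}$ is ordered like the rank vector outside at most $k$ indices. If there is none, fix an arbitrary triple. Pass the triple belonging to $R(X)$ to the next step.
\item Apply a random affine map, with slope uniform on $[1,2]$ and intercept uniform on $[0,1]$. Denote the resulting triple by $(f,m,y)$.
\item Let $r_n=\lceil n^{1/(2\beta+2)}\rceil$. Add centred Gaussian noise of variance $\tau^2r_n/n$ to each coefficient $(\log f)_j$, $0\le j\le r_n$. Choose measurably an $f_0\in\mathcal F$ whose corresponding coefficients minimize the maximal distance to these values, up to $1/n$. Let $d_0$ be its memory parameter and $w_0=1/f_0$.
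\item Consider the vectors with at most $K$ jumps, values in $n^{-1}\mathbb Z\cap[-4,4]$ and oscillation at most $5\Delta_n$. Choose one of them, $m_0$, with probability proportional to $\exp(-\|m_0-m\|_{w_0}/\tau)$.
\item With standard normal variables $N_j$ and a standard normal vector $N'$, record $T=((T_j)_{j\ge0},T')$, where
\[
T_j=\langle y-m_0,y-m_0\rangle_{w_0\cos j\lambda}+\tau^2k(1+j)^{\beta'}N_j,\qquad
T'=\Pi y+\tau k\ell^{d_0-1/2}N' .
\]
\item Draw $Y^*$ from the conditional law of $y$ given $T$, computed as if $y$ had the law $N(m_0,\Gamma(f_0))$ with $f_0$ and $m_0$ fixed.
\end{enumerate}

The second lemma says that the noise in Step 5 destroys no information.

\begin{lemma}\label{lem2}
Let $f,f_0\in\mathcal F$ and $m,m_0$ be fixed. Suppose that $m-m_0$ has at most $2K$ jumps and oscillation at most $C\Delta_n$, and that
\begin{equation}\label{pilot}
|d_0-d|+\|\log f_0-\log f\|_*\prec\tau n^{-\kappa_\beta},\qquad \|m-m_0\|_w\prec\tau .
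\end{equation}
If Steps 5 and 6 are applied to $y\sim N(m,\Sigma)$, then $\|\law(Y^*)-N(m,\Sigma)\|_{\TV}=o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm1}]
We compare the procedure with an \emph{ideal} one, in which Step 2 receives the true triple $(f,m,Y)$.

\emph{The ideal procedure has the right output.} Condition on the affine map of Step 2, and let $(f,m,y)$ be the transformed true triple. With probability $1-o(1)$, the coefficients of $\log f_0$ and $\log f$ up to order $r_n$ differ by $O_\prec(\tau\sqrt{r_n/n})$. Both $r_n^{3/2}n^{-1/2}$ and $r_n^{1/2-\beta}$ are of order $n^{-\kappa_\beta}$, so Lemma \ref{lem:class} b) gives the first part of (\ref{pilot}). In particular $\|w_0/w-1\|_{\W}=o(1)$.

Step 4 has at most $n^C$ candidates, and one of them is within $1/n$ of $m$ in every coordinate. Hence $\|m-m_0\|_{w_0}\le C\tau\log n$ with probability $1-o(1)$, which is the second part of (\ref{pilot}).

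In the ideal procedure $(f_0,m_0)$ is independent of $Y$, so Lemma \ref{lem2} applies. Standardization removes the affine map. Thus the ideal output satisfies (\ref{claim1}).

\emph{The two procedures are close.} Fix $Y\in\mathcal A_\theta$ and any admissible $X$. The true triple is a candidate in Step 1. Hence Step 1 returns a triple to which Lemma \ref{lem1} applies. Composing the random map of Step 2 with a fixed map within $o(1)$ of the identity changes its law by $o(1)$. We may therefore assume that the real procedure starts from $(\tilde f,\tilde m,\tilde y)$, and that both procedures use the same map in Step 2. This map preserves (\ref{rig1}) and (\ref{rig2}).

We couple the remaining steps one after the other. By (\ref{rig1}), the Gaussian vectors of Step 3 have means at distance $O_\prec(\sqrt{r_n/n})$. Their laws therefore differ by $O_\prec(1/\tau)$. Given a common $f_0$ satisfying (\ref{pilot}), the probabilities in Step 4 differ by a factor $\exp(O_\prec(1/\tau))$, again by (\ref{rig1}).

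Given also a common $m_0$ satisfying (\ref{pilot}), the means of $T_j$ differ by
\[
\big\langle u,\ 2(y-m)+2(m-m_0)+u\big\rangle_{w_0\cos j\lambda}\prec k+\tau\sqrt k,
\]
by (\ref{rig2}). The means of $T'$ differ by $\|\Pi u\|_2\prec k\ell^{d_0-1/2}$. Since $\sum_j(1+j)^{-2\beta'}<\infty$, the laws of $T$ differ by $O_\prec(1/\tau)$. Step 6 is the same in both procedures.

So $\mathcal K(R(X))$ is within $o(1)$ of the conditional law of the ideal output given $Y$. This proves (\ref{claim1}). The same holds for the admissible choice $X=G(Y)$, which gives (\ref{claim2}).
\end{proof}

\subsubsection{Auxiliary results}

We use Bernstein's inequality, the Hanson--Wright inequality for Gaussian quadratic forms, and the following three results.

\begin{itemize}
\item If $(U,V)$ is bivariate normal, the correlation of $h_1(U)$ and $h_2(V)$ is at most that of $U$ and $V$ in absolute value \citep{Gebelein}.
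\item The Riesz projection is bounded on $L^2(h)$ for every $A_2$ weight $h$, with a bound depending only on the $A_2$ constant \citep{HMW}.
\item An operator with norms $M_0$ on $L^2(h_0)$ and $M_1$ on $L^2(h_1)$ has norm at most $M_0^{1-t}M_1^t$ on $L^2(h_0^{1-t}h_1^t)$, $0\le t\le1$ \citep{SW}.
\end{itemize}

Let $\mathcal P$ be the truncation of a Fourier series to the indices $1,\dots,n$. It is a difference of two modulated Riesz projections. The weights $\omega^{2a}$ are uniformly $A_2$ for $a$ in a compact subset of $(-1/2,1/2)$. So $\mathcal P$ is uniformly bounded for all weights comparable to these.

\subsubsection*{Spectral estimates}

\begin{lemma}\label{lem:class}
Let $f,f'\in\mathcal F$.
\begin{enumerate}[a)]
\item $|\gamma_j|\le C(1+|j|)^{-c}$, and $\sum_{|j|\le r}|\gamma_j|\le Cr^{2d}\log(2r)$ for $r\ge1$.
\item If $2\le r\le n$ and $|(\log f-\log f')_j|\le e$ for $|j|\le r$, then
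\[
|d-d'|+\|\log f-\log f'\|_*\prec re+r^{1/2-\beta}.
\]
\item If $|\gamma_j-\gamma_j'|\le n^{-c}$ for $|j|\le\sqrt n$, then $|d-d'|+\|\log f-\log f'\|_*\prec n^{-c'}$ for some $c'>0$ not depending on $\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) The coefficients of $(1-\rho z)^{-d}$ are non-negative and increase with $\rho$. So those of $\omega^{-2d}$ are bounded by the FARIMA autocovariances, hence by $C(1+|j|)^{2d-1}$. Convolve them with the coefficients of $e^g$, which satisfy $\sum_j(1+|j|)^c|(e^g)_j|\le C$ for $c<\beta-1/2$.

b) For $j\ge1$ we have $(\log f)_j=d\rho^j/j+g_j$. Summing over $r/2<j\le r$ gives $|d-d'|\le C(re+r^{1/2-\beta})$. The indices $|j|\le r$ contribute at most $Cr^{\beta'+1/2}e$ to the norm. The others contribute at most $2|d-d'|\,\|\log\omega\|_*+Cr^{\beta'-\beta}$. Finally, $\|\log\omega\|_*\le CL$ and $r^{\beta'-1/2}\le L$.

c) The function $e^g$ is uniformly H\"older continuous, and $\omega^{-2d}$ is unimodal and at most $C|\lambda|^{-2\bar d}$. Hence $\int|f(\lambda+t)-f(\lambda)|\le C|t|^c$, and the Fej\'er mean of order $r$ approximates $f$ within $Cr^{-c}$ in $L^1$. Taking $r$ to be a small power of $n$ shows that $\int|f-f'|$ is at most a negative power of $n$. As $f$ and $f'$ are bounded below, the same holds for $\int|\log f-\log f'|$. Now apply b), again with a small power of $n$.
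\end{proof}

The next lemma controls the error of Whittle's approximation,
\[
B(w)=\Gamma(w)-\Gamma(1/w)^{-1}.
\]

\begin{lemma}\label{lem:whittle}
Let $f\in\mathcal F$.
\begin{enumerate}[a)]
\item $x^\top B(w)x=\|wx-\Sigma^{-1}x\|_f^2$ for $x\in\mathbb R^n$, and $\tr(\Sigma B(w))\le C\log n$.
\item Let $f_0\in\mathcal F$ and $w=w_0(1-b)$ with $\|b\|_*$ sufficiently small. Then there is a non-negative definite matrix $B'$ with
\[
|x^\top(B(w)-B(w_0))x|\le x^\top B'x\quad\text{for all }x,\qquad \tr(\Sigma B')\le C\|b\|_*\log n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
a) The identity follows by expanding the square. With $D_n(\lambda)=\sum_{j=1}^ne^{ij\lambda}$, symmetrization gives
\[
\tr(\Sigma B(w))=\iint|D_n(\lambda-\lambda')|^2\big\{\cosh\big(\log f(\lambda)-\log f(\lambda')\big)-1\big\}.
\]
For bounded $z$ we have $\cosh(x+z)-1\le C(\cosh x-1+z^2)$. So the factors $e^g$ and $\omega^{-2d}$ can be treated separately. The first contributes at most $C\sum_j|j|g_j^2$. The contribution of the second increases if $\rho$ is replaced by $1$. It then equals $-\sum_j\min(|j|,n)a_j^+a_j^-$, where $a_j^\pm$ are the coefficients of $|1-e^{i\lambda}|^{\pm2d}$. Since $|a_j^\pm|\le C|j|^{-1\mp2d}$, this is at most $C\log n$. Only bounds on $\|g\|_\infty$ and $\|g\|_{(1/2)}$ were used.

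b) We have $x^\top\Gamma(1/w)^{-1}x=\min\{\|h\|_w^2:\mathcal Ph=x\}$, which is concave in $w$. Let $t_1$ be a small constant divided by $\|b\|_*$, so that $t_1\ge1$ and $\|t_1b\|_\infty\le1/2$. The function $\psi(t)=x^\top B(w_0(1-tb))x$ is convex and non-negative on $[-t_1,t_1]$. Therefore
\[
|\psi(1)-\psi(0)|\le(\psi(t_1)+\psi(-t_1))/t_1 .
\]
Take $B'=(B(w_+)+B(w_-))/t_1$ with $w_\pm=w_0(1\pm t_1b)$. The proof of a) applies to $1/w_\pm$, and $f\le C/w_\pm$. This gives the trace bound.
\end{proof}

We next show that block averages retain the information about a small change in mean.

\begin{lemma}\label{lem:block}
There is $\alpha\in(0,1/4]$, depending only on $\bar d$, $\beta$ and $M$, with the following property. Let $f\in\mathcal F$, and let $s\in\mathbb R^n$ have at most $2K$ jumps and oscillation at most $C\Delta_n$. Then $\Sigma^{-1}s=a_1+a_2$ with
\[
\Pi a_1=a_1,\qquad \|a_1\|_2\le C\ell^{-d}\|s\|_w,\qquad \|a_2\|_f\le Cn^{-\alpha(\delta-\kappa)}(1+\|s\|_w).
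\]
\end{lemma}

\begin{proof}
We first gain some regularity for $a=\Sigma^{-1}s$. We combine an identity of \citet{KS} with a perturbation argument in the manner of \citet{Meyers}.

In $L^2(f)$, the adjoint of $\mathcal P$ is $\mathcal P^*=w\mathcal Pf$. Let $\mathcal P_f$ be the orthogonal projection onto the range of $\mathcal P$, and let $\mathcal S=\mathcal P-\mathcal P^*$. From $\mathcal P_f\mathcal P=\mathcal P$ and $\mathcal P_f\mathcal P^*=\mathcal P_f$ we get $\mathcal P_f(I+\mathcal S)=\mathcal P$.

The operator $\mathcal S$ is skew-adjoint and uniformly bounded on $L^2(f)$. So for a small constant $t>0$, the operator $I-t(I+\mathcal S)$ has norm at most $\sqrt{1-t}$ there. It is also uniformly bounded on $L^2(f\omega^{1/2-\bar d})$. By interpolation, its norm on $L^2(f\omega^{2\alpha})$ is bounded by a constant less than one, for some small $\alpha>0$ with $2\alpha\le1/2-\bar d$. The Neumann series shows that $\mathcal P_f=\mathcal P(I+\mathcal S)^{-1}$ is uniformly bounded on this space. Since $a=\mathcal P_f(ws)$,
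\[
\|a\|_{f\omega^{2\alpha}}^2\le C\|s\|^2_{w\omega^{2\alpha}}\le Cn^{-4\alpha\delta}\big(\|s\|_w^2+\|s\|_\infty^2n^{2\delta(1-2d)}\big).
\]
In the last step we split the integral at $|\lambda|=n^{-2\delta}$ and used $|s(\lambda)|\le C\|s\|_\infty/|\lambda|$.

With $\mathbf 1=(1,\dots,1)^\top$ we have $|\mathbf 1^\top s|\le\|\mathbf 1\|_f\|s\|_w\le Cn^{1/2+d}\|s\|_w$. Hence $\|s\|_\infty\le C(\Delta_n+n^{d-1/2}\|s\|_w)$. As $2\delta\le1$, we obtain
\begin{equation}\label{areg}
\|a\|_{f\omega^{2\alpha}}\le Cn^{-2\alpha\delta}(1+\|s\|_w).
\end{equation}

Let $a_1$ be the $L^2(f)$-projection of $a$ onto the block-constant vectors, and let $a_2=a-a_1$. The vector $v=\Sigma a_2=\mathcal P(fa_2)$ has zero block sums and satisfies $\|v\|_w\le C\|a_2\|_f$. Its sequence of partial sums has Euclidean norm at most $2\ell\|v\|_2$. Thus $\int|v|^2\omega^{-2}\le C\ell^2\int|v|^2$.

The function $x\mapsto\log\int|v|^2\omega^{2x}$ is convex. Comparing its chords over $[-1,0]$ and $[d-\alpha,d]$ gives $\|v\|_{w\omega^{-2\alpha}}\le C\ell^\alpha\|v\|_w$. Therefore
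\[
\|a_2\|_f^2=a^\top v\le\|a\|_{f\omega^{2\alpha}}\|v\|_{w\omega^{-2\alpha}}\le C\ell^\alpha\|a\|_{f\omega^{2\alpha}}\|a_2\|_f ,
\]
and (\ref{areg}) gives the bound on $a_2$.

Since $a_1$ is constant on blocks, $\int|a_1|^2|1-e^{ir\lambda}|^2\le4(r/\ell)\|a_1\|_2^2$ for $1\le r\le\ell$. Averaging over $r\le\ell/8$ shows that at least half of $\int|a_1|^2$ comes from $|\lambda|\le C/\ell$. There $f\ge\ell^{2d}/C$. So $\ell^d\|a_1\|_2\le C\|a_1\|_f\le C\|a\|_f\le C\|s\|_w$.
\end{proof}

\subsubsection*{Typical series}

For a rank $j$ let $j_*=\min(j,n+1-j)$, and for $t\in(0,1)$ let $t_*=\min(t,1-t)$. A \emph{shell} is the set of ranks on one side of $n/2$ with $2^l\le j_*<2^{l+1}$. The shell and its ranks are called \emph{central} if $2^l\ge4L$. At most $16L$ ranks are not central. We write $\iota_j$ for the indicator that $j$ is central.

\begin{definition}
A real sequence $x_1,\dots,x_n$ is \emph{$D$-regular} if
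\[
x_j\prec Dj_*^{-1/2}\qquad\text{and}\qquad x_j-x_i\prec D|j-i|^{1/2}/j_*
\]
for all $i,j$ in a common shell. A sequence $z_1,\dots,z_n$ in a normed space is \emph{$D'$-balanced} if $\|\sum_{j\in I}z_j\|\prec D'|I|^{1/2}$ for all intervals $I$.
\end{definition}

The following is a discrete, borderline form of the inequality of \citet{Young}.

\begin{lemma}\label{lem:young}
If $x$ is $D$-regular and $z$ is $D'$-balanced, then $\|\sum_jx_jz_j\|\prec DD'$.
\end{lemma}

\begin{proof}
Consider a shell of level $l$. For $0\le r\le l$, cut it into consecutive pieces of length $2^r$, the last one possibly shorter. On each piece let $x^{(r)}$ be the first value of $x$ there. Then $x^{(0)}=x$, and the constant $x^{(l)}$ contributes $O_\prec(DD')$.

The difference $x^{(r)}-x^{(r+1)}$ is constant on each of at most $2^{l-r}$ pieces, and it is $O_\prec(D2^{r/2-l})$. The sum of $z$ over a piece has norm $O_\prec(D'2^{r/2})$. So each $r$ contributes $O_\prec(DD')$. There are $O(\log^2n)$ pairs of a shell and a value of $r$.
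\end{proof}

Put $\eta=\Sigma^{-1}\xi$, with $\eta_i=0$ outside $\{1,\dots,n\}$. Let $i(j)$ be the time of the $j$-th smallest value $Y_{(j)}$. Let $F_n$ be the empirical distribution function of $Y$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We write $\mathbf e_i$ for the unit vectors and $\Pi_0x=\Pi x-\bar x\mathbf 1$.

\begin{lemma}\label{lem:typ}
With probability $1-o(1)$, the series $Y$ has no ties and the following properties.
\begin{enumerate}[(T1)]
\item $\|Y\|_\infty\le\log n$, $\|\eta\|_\infty\prec1$ and $\int_{\mathbb R}|F_n-\Phi|\,dx\le n^{-c}$. For $0\le j\le\sqrt n$,
\[
\Big|n^{-1}\sum_{i\le n-j}Y_iY_{i+j}-\gamma_j\Big|\le n^{-c}.
\]
\item $\sum_{i\in I}\xi_i\prec|I|^{1/2+d}$ for all intervals $I$.
\item $\|w\xi-\eta\|_f\prec1$ and $\xi^\top\eta-n\prec\sqrt n$. For all real even $h$,
\[
\langle\xi,\xi\rangle_{wh}-n\textstyle\int h\prec\sqrt n\,\|h\|_{\W}.
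\]
\item There is a smooth function $Q$ on $[L/n,1-L/n]$ such that $q=1/Q'$ satisfies $q(t)\ge t_*/C$ and, for each $r\ge0$,
\[
t_*^{r}|Q^{(r)}(t)|+t_*^{r-1}|q^{(r)}(t)|\le C_r(\log n)^{C_r}.
\]
The sequence $e_j=Y_{(j)}-\iota_jQ(j/n)$ is $1$-regular, and the sequence $\nu_j=\eta_{i(j)}+\iota_jq'(j/n)$ is $1$-balanced.
\item The sequences $(\eta_{i(j)+r})_j$ are $1$-balanced, uniformly in $r\ne0$.
\item The sequence $(\Pi_0\mathbf e_{i(j)})_j$ is $\ell^{d-1/2}$-balanced in the Euclidean norm.
\end{enumerate}
\end{lemma}

\begin{proof}
Every statement about the sample below holds with probability $1-o(1)$.

\emph{(T1)--(T3).} The maxima and (T2) follow from Gaussian tail bounds. By Gebelein's inequality and Lemma \ref{lem:class} a), the empirical distribution function of $\xi$ has variance at most $Cn^{-c}\Phi(1-\Phi)$. Together with $\|m\|_\infty\le n^{-\delta}$ this gives the bound for $F_n$. The bound for the autocovariances follows from the Hanson--Wright inequality, since $\tr\Sigma=n$ and $\|\Sigma\|\le Cn^{2\bar d}\log n$.

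The first claim of (T3) follows from Lemma \ref{lem:whittle} a) and Markov's inequality. A shift followed by $\mathcal P$ is uniformly bounded on $L^2(f)$. Hence $\sum_i\xi_i\eta_{i+r}$ is a quadratic form in $\Sigma^{-1/2}\xi$ with bounded operator norm and trace $n1_{\{r=0\}}$. It therefore equals $n1_{\{r=0\}}+O_\prec(\sqrt n)$, simultaneously for all $r$. In particular $\|\xi\|_w\prec\sqrt n$. For any $x\in\mathbb R^n$,
\begin{equation}\label{lag}
\Big|\langle x,\xi\rangle_{wh}-\sum_rh_r\sum_ix_i\eta_{i+r}\Big|\le\|h\|_\infty\|x\|_w\|w\xi-\eta\|_f .
\end{equation}
Taking $x=\xi$ completes (T3).

\emph{A white noise component.} Choose a constant $\sigma>0$ with $2\sigma^2\le f$ throughout the model. We may write $\xi=\zeta+\sigma Z$, where $Z$ is standard white noise and $\zeta$ is Gaussian and independent of $Z$. We have $\|\zeta\|_\infty\le\log n$. Given $\zeta$, the $Y_i$ are independent with densities
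\[
p_i(y)=\sigma^{-1}\varphi\big((y-m_i-\zeta_i)/\sigma\big).
\]
Let $p=n^{-1}\sum_ip_i$, let $F$ be its distribution function, and put $Q=F^{-1}$. Then $q=p\circ Q$ and $q'=(\log p)'\circ Q$. For $|y|\le2\log n$,
\begin{equation}\label{pder}
|p^{(r)}(y)|\le C_r(\log n)^rp(y).
\end{equation}
The Gaussian vector $\chi=Z/\sigma-\eta$ is uncorrelated with $\xi$, hence independent of $Y$. Its covariance matrix is at most $\sigma^{-2}I$. Conditioning on $Y$ shows that all sequences $(\chi_{i(j)+r})_j$, $r\in\mathbb Z$, are $1$-balanced. Here $\chi$ and $Z$ are extended by zero. So in (T4) and (T5) we may replace $\eta$ by $Z/\sigma$.

\emph{The function $Q$.} Define $y_n>0$ by $n\varphi(y_n)=L^{1/2}$, and let $|y|\le y_n$. We have $\E p_i(y)=\varphi(y-m_i)$. For $i\ne i'$, $\E p_i(y)p_{i'}(y)$ is the density of $(Y_i,Y_{i'})$ at $(y,y)$. If $|i-i'|>L^{1/4}$, this equals $\varphi(y)^2(1+O(L^{-c}\log n))$ by Lemma \ref{lem:class} a). For the remaining pairs the expectation is at most $C\varphi(y)$. Hence
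\[
\E(p(y)/\varphi(y)-1)^2\le CL^{-c}\log n.
\]
We apply Chebyshev's inequality on a grid of mesh $(\log n)^{-2}$ and use (\ref{pder}) between the grid points. This gives
\begin{equation}\label{pphi}
\varphi/2\le p\le2\varphi\quad\text{on }[-y_n,y_n].
\end{equation}
By Markov's inequality, $F(-y_n)$ and $1-F(y_n)$ are at most $L/(2n)$.

Let $t_*\ge L/n$ and $y=Q(t)$. Then $|y|\le y_n$, and (\ref{pphi}) gives
\[
t_*/2\le2\min\{\Phi(y),1-\Phi(y)\}\le C\varphi(y)\le Cq(t).
\]
Integrating $p$ over intervals of length $1/\log n$ on either side of $y$ gives $q(t)\le Ct_*\log n$. By induction, $q^rQ^{(r)}$ and $q^{r-1}q^{(r)}$, $r\ge1$, are polynomials in the derivatives of $\log p$ at $Q$. The derivative bounds in (T4) now follow from (\ref{pder}).

\emph{Counts.} Cut $[-\log n,\log n]$ into cells of length of order $n^{-3}$. As $\Var(Y_i-Y_{i'})\ge2\sigma^2$, no cell contains two observations. So every interval of ranks consists of the observations in an interval $U$ that is a union of cells. There are at most $n^7$ such $U$. Let $\#U$ be the number of observations in $U$.

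Given $\zeta$, Bernstein's inequality yields $|\#U-nF(U)|\le(\log n)^2\sqrt{1+nF(U)}$ for all these $U$ and for the corresponding half-lines. Thus $z_j=F(Y_{(j)})-j/n$ satisfies
\begin{equation}\label{zj}
n|z_j|\le(\log n)^Cj_*^{1/2},\qquad n|z_j-z_i|\le(\log n)^C|j-i|^{1/2}.
\end{equation}
For central $j$ it follows that $n|z_j|\le j_*/4$ and
\[
e_j=z_j\int_0^1Q'(j/n+xz_j)\,dx.
\]
On the relevant range $Q'\prec n/j_*$ and $Q''\prec(n/j_*)^2$. So $e_j\prec j_*^{-1/2}$, and within a shell
\[
e_j-e_i\prec|j-i|^{1/2}j_*^{-1}+|j-i|j_*^{-3/2}\prec|j-i|^{1/2}/j_* .
\]
For the other ranks, $j_*\prec1$ and $e_j\prec1$. Hence $e$ is $1$-regular.

\emph{The sequence $\nu$.} We have $\E(1_{\{Y_i\in U\}}Z_i/\sigma\mid\zeta)=-\int_Up_i'$. Therefore
\[
\sum_i1_{\{Y_i\in U\}}\big(Z_i/\sigma+(\log p)'(Y_i)\big)
\]
has conditional mean zero. Its summands are conditionally independent and bounded by $C\log n$. By Bernstein's inequality it is $O_\prec(\sqrt{1+\#U})$ for all $U$.

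For central $j$, (\ref{zj}) gives $(\log p)'(Y_{(j)})=q'(j/n)+O_\prec(j_*^{-1/2})$. Also $\sum_{j\in I}j_*^{-1/2}\le C|I|^{1/2}$. The non-central ranks contribute $O_\prec(1)$ in total. This completes (T4).

\emph{(T5).} Let $0<|r|<n$. Given $\zeta$, reveal the $Z_i$ in increasing order if $r>0$, and in decreasing order if $r<0$. Then $1_{\{Y_i\in U\}}$ is known before $Z_{i+r}$. Hence, for every real $x$,
\[
\E\exp\Big(x\sum_i1_{\{Y_i\in U\}}Z_{i+r}-\frac{x^2}{2}\#U\Big)\le1 .
\]
By a union bound, the exponent is at most $\log^2n$ for all $U$, all $r$ and all $x=\pm j^{-1/2}\log n$, $j\le n$. The choice $j=\#U$ gives (T5).

\emph{(T6).} The non-central ranks contribute $O_\prec(\ell^{-1/2})$. So let $U\subset[-y_n,y_n]$ and $\#U\ge1$. In a given time block, let $N$ be the number of observations in $U$, and let $\mu$ be its mean given $\zeta$. Bernstein's inequality gives $(N-\mu)^2\prec1+\mu$ for all blocks and all $U$. This implies $(N-\mu)^2\prec N+\mu$, because $N$ is an integer. Summing over the blocks,
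\[
\big\|\Pi_0\big(1_{\{Y_i\in U\}}-\textstyle\int_Up_i\big)_i\big\|_2^2\prec\#U/\ell .
\]

It remains to treat the conditional means. Put $\mathbf p(y)=(p_i(y))_i$. For $|y|\le y_n$ we have $\Var p_i(y)\le C\varphi(y)$ and $\E p_i(y)-\varphi(y)\prec\Delta_n\varphi(y)$. Gebelein's inequality, Lemma \ref{lem:class} a) and (\ref{ell}) give
\[
\E\|\Pi_0\mathbf p(y)\|_2^2\prec n\varphi(y)\ell^{2d-1}.
\]
By the Cauchy--Schwarz inequality, Markov's inequality and (\ref{pphi}), simultaneously for all $U$,
\[
\Big\|\int_U\Pi_0\mathbf p\,dy\Big\|_2^2\le\int_{-y_n}^{y_n}\frac{\|\Pi_0\mathbf p\|_2^2}{n\varphi}\,dy\ \int_Un\varphi\,dy\prec\ell^{2d-1}\,\#U .\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma \ref{lem1}}\label{sec:l1}

\begin{proof}
Let $\mathcal A_\theta$ be the set of series without ties that satisfy (T1)--(T6), with the constants provided by Lemma \ref{lem:typ}. Write $\xi=y-m$ and $\eta=\Sigma^{-1}\xi$.

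\emph{Step 1: a crude comparison and the affine map.} Let $R$ and $R'$ be the rank vectors of $y$ and $y'$. Outside the exceptional indices we have $|R_i-R_i'|\le2k$. For a monotone sequence $x_1,\dots,x_n$, each increment $x_{j+1}-x_j$ therefore occurs in at most $6k$ of the differences $x_{R_i}-x_{R'_i}$. Hence
\begin{equation}\label{perm}
\sum_i|x_{R_i}-x_{R_i'}|\le12k\|x\|_\infty .
\end{equation}
The $\ell^1$-distance between the two ordered samples is $n$ times the $L^1$-distance between their empirical distribution functions. So (T1) and (\ref{perm}) give $\|y-y'\|_1\le n^{1-c}$. The sample autocovariances of the two series thus differ by at most $n^{-c}$. By (T1) and Lemma \ref{lem:class} c),
\begin{equation}\label{crude}
|d-d'|+\|\log f-\log f'\|_*\prec n^{-c}.
\end{equation}
Define
\[
\tilde y=\bar y+\vartheta(y'-\bar y'),\qquad \vartheta=\frac{(y-\bar y)^\top\eta}{(y'-\bar y')^\top\eta}.
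\]
By (T1), $|\bar y|+|\bar y'|\le2n^{-c}$. By (T1) and (T3), the numerator and the denominator both equal $n+O_\prec(n^{1-c})$. So the map is within $O_\prec(n^{-c})$ of the identity.

We mark all transformed objects of the second series with a tilde. They still satisfy (T2)--(T4), the bounds on the maxima up to constants, and (\ref{crude}). By construction, $u=\tilde y-y$ satisfies
\begin{equation}\label{align}
\mathbf 1^\top u=0,\qquad u^\top\eta=0 .
\end{equation}
Put $v_j=\tilde y_{(j)}-y_{(j)}$. By (\ref{perm}),
\begin{equation}\label{split}
u_i=v_{R_i}+o_i=v_{R'_i}+\tilde o_i,\qquad \|o\|_1+\|\tilde o\|_1\prec k,\quad \|o\|_\infty\prec1 .
\end{equation}

\emph{Step 2: regularity of $v$.} Let $\mathcal T$ be the smallest interval that contains $j/n$ for all central $j$. Put
\[
H=\tilde Q-Q,\qquad V=q-\tilde q=q\tilde qH',\qquad J=n\int_{\mathcal T}q\tilde q\,(H')^2\,dt,\qquad D=1+\sqrt J .
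\]
We claim that on $\mathcal T$
\begin{equation}\label{Hder}
|H'(t)|+t_*|H''(t)|\prec Dn^{-1/2}t_*^{-3/2}.
\end{equation}
Take an interval $I\subset\mathcal T$ of length $t_*/L$ that contains $t$. Let $h$ be the Taylor polynomial of $H'$ at $t$ of degree $\lceil2/\epsilon\rceil$. By (T4), $|H'-h|+t_*|H''-h'|\le1/(nt_*)$ on $I$. For polynomials of this fixed degree,
\[
\sup_I|h|+|I|\sup_I|h'|\le C\Big(|I|^{-1}\int_Ih^2\Big)^{1/2}.
\]
Since $\int_I(H')^2\le CJ/(nt_*^2)$, the claim follows.

From (\ref{Hder}) and (T4) we obtain
\begin{equation}\label{HV}
|H(t)-H(1/2)|+|V'(t)|\prec D(nt_*)^{-1/2}.
\end{equation}
Now $v_j=\iota_jH(j/n)+\tilde e_j-e_j$. By (\ref{align}) and (\ref{split}), $\sum_jv_j\prec k\le\sqrt n$. Together with (\ref{HV}) this forces $H(1/2)\prec Dn^{-1/2}$. Hence $v$ is $D$-regular.

We apply Lemma \ref{lem:young} with (T5) and (T6), and bound the contribution of $o$ by (\ref{split}). The case $r=0$ and the identity $\Pi u=\Pi_0u$ come from (\ref{align}). The result is
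\begin{equation}\label{ubounds}
\|u\|_2\prec D+\sqrt k,\qquad \sup_r\Big|\sum_iu_i\eta_{i+r}\Big|\prec D+k,\qquad \|\Pi u\|_2\prec(D+k)\ell^{d-1/2}.
\end{equation}
Since $w$ is bounded, (\ref{lag}) then gives
\begin{equation}\label{uh}
\langle u,\xi\rangle_{wh}\prec(D+k)\|h\|_{\W}.
\end{equation}

\emph{Step 3: the means.} The vector $s=\tilde m-m=u+\xi-\tilde\xi$ is constant on each of at most $2K+1$ intervals. Let $I$ be one of them, with value $s_I$.

If $|I|\ge8\ell$, the blocks contained in $I$ cover at least half of it. Sum $s$ over these blocks and use (T2), (\ref{crude}) and (\ref{ubounds}). This gives
\[
|s_I||I|^{1/2-d}\prec1+(D+k)\ell^{-1/2}.
\]
The longest interval is of this kind. Any other value of $s$ differs from the value on the longest interval by at most $C\Delta_n$. So by (\ref{ell}) the same bound holds when $|I|<8\ell$. Since $\|1_I\|_w\le C|I|^{1/2-d}$, we obtain
\begin{equation}\label{sbound}
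\|s\|_w\prec1+D\ell^{-1/2}.
\end{equation}

\emph{Step 4: the bound on $D$.} We evaluate $u^\top(\eta-\tilde\eta)$ in two ways. Summing in the order of the ranks will give the non-negative quantity $J$. Summing in the order of time will give essentially $-\|u\|^2_{\tilde w}$. The first sign is an empirical form of the displacement convexity of entropy \citep{McCann}.

By (\ref{split}) and (T4),
\[
u^\top(\eta-\tilde\eta)=\sum_jv_j\big(-\iota_jV'(j/n)+\nu_j-\tilde\nu_j\big)+O_\prec(k).
\]
The terms with $\nu$ and $\tilde\nu$ are $O_\prec(D)$ by Lemma \ref{lem:young}. By (\ref{HV}),
\[
\sum_j\iota_j|\tilde e_j-e_j||V'(j/n)|\prec D\sum_jj_*^{-1}\prec D.
\]
By (T4), the supremum and the total variation of $HV'$ on $\mathcal T$ are $O_\prec(1)$, and $nHV\prec1$ at the endpoints of $\mathcal T$. We may therefore replace the remaining sum by an integral and integrate by parts:
\[
-\sum_j\iota_j(HV')(j/n)=n\int_{\mathcal T}H'V\,dt+O_\prec(1)=J+O_\prec(1).
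\]
Since $u^\top\eta=0$, we have shown that
\begin{equation}\label{first}
J=-u^\top\tilde\eta+O_\prec(D+k).
\end{equation}

On the other hand, (T3) for the second series gives $u^\top\tilde\eta=\langle u,\tilde\xi\rangle_{\tilde w}+O_\prec(\|u\|_2)$. We have $\tilde\xi=\xi+u-s$, and $\|\tilde w/w\|_{\W}\le2$ by (\ref{crude}). So (\ref{uh}) gives
\[
-u^\top\tilde\eta=-\|u\|_{\tilde w}^2+\langle u,s\rangle_{\tilde w}+O_\prec(D+k)\le\tfrac14\|s\|_{\tilde w}^2+O_\prec(D+k).
\]
With (\ref{first}) and (\ref{sbound}) this yields $D^2\prec D+k+D^2/\ell$. As $\ell\ge n^\delta/2$, the last term can be absorbed, and
\[
D\prec\sqrt k .
\]
Now (\ref{ubounds}), (\ref{uh}) and (\ref{sbound}) give (\ref{rig2}) and the second part of (\ref{rig1}).

\emph{Step 5: the spectral densities.} For every $j$,
\[
\langle\tilde\xi,\tilde\xi\rangle_{w\cos j\lambda}-\langle\xi,\xi\rangle_{w\cos j\lambda}=\langle u-s,2\xi+u-s\rangle_{w\cos j\lambda}\prec k+\|s\|_w\|\xi\|_w\prec\sqrt n .
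\]
Apply (T3) to $\xi$ with $h=\cos j\lambda$, and to $\tilde\xi$ with $h=(\tilde f/f)\cos j\lambda$. It follows that all Fourier coefficients of $\tilde f/f-1$ are $O_\prec(n^{-1/2})$. By (\ref{crude}) and the logarithmic series, $\log(\tilde f/f)=(\tilde f/f-1)h$ with $\|h\|_{\W}\le2$. This gives the first part of (\ref{rig1}).
\end{proof}

\subsubsection{Proof of Lemma \ref{lem2}}\label{sec:l2}

\begin{proof}
Let $\p$ and $\p_0$ be the joint laws of $(y,T)$ when $y$ has the law $N(m,\Sigma)$ and $N(m_0,\Gamma(f_0))$, respectively. Expectations refer to $\p$. Step 5 is the same in both cases. So, with $s=m-m_0$,
\[
\log\frac{d\p_0}{d\p}=\text{const}-\tfrac12(y-m_0)^\top\big(\Gamma(f_0)^{-1}-\Sigma^{-1}\big)(y-m_0)-s^\top\Sigma^{-1}y .
\]
Suppose that this equals a function of $T$ plus a remainder $\Lambda$ with $\E e^{|\Lambda|}\to1$. Given $T$, the density of $\p_0$ with respect to $\p$ is then $e^\Lambda/\E(e^\Lambda\mid T)$. Consequently
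\[
\E\big\|\p_0(\cdot\mid T)-\p(\cdot\mid T)\big\|_{\TV}\le\E|e^\Lambda-1|\to0 ,
\]
which proves the lemma. It remains to find $\Lambda$.

Write $w=w_0(1-b)$ and $b=\sum_{j\ge0}b_j'\cos j\lambda$. By (\ref{pilot}), $\|b\|_*\prec\tau n^{-\kappa_\beta}$. We have
\[
\Gamma(f_0)^{-1}-\Sigma^{-1}=\Gamma(w_0b)+B(w)-B(w_0).
\]
By the definition of $T_j$,
\[
(y-m_0)^\top\Gamma(w_0b)(y-m_0)=\sum_jb_j'T_j-\tau^2k\sum_jb_j'(1+j)^{\beta'}N_j .
\]
With $a_1$ and $a_2$ from Lemma \ref{lem:block} and $\xi=y-m$,
\[
s^\top\Sigma^{-1}y=a_1^\top T'-\tau k\ell^{d_0-1/2}a_1^\top N'+a_2^\top\xi+\text{const}.
\]
Thus $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1$ collects the terms in $N_j$, $N'$ and $a_2^\top\xi$, and $\Lambda_2$ is the term in $B(w)-B(w_0)$.

The variable $\Lambda_1$ is centred Gaussian. By (\ref{ell}), (\ref{pilot}) and Lemma \ref{lem:block}, its standard deviation is
\[
O_\prec\big(\tau^3n^{\kappa-\kappa_\beta}+\tau^2n^{-(\delta-\kappa)/2}+\tau n^{-\alpha(\delta-\kappa)}\big)=O_\prec(1/\tau).
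\]
By Lemma \ref{lem:whittle} b), $|\Lambda_2|\le\xi^\top B'\xi+s^\top B's$, where $\tr(\Sigma B')\prec\tau n^{-\kappa_\beta}$. Moreover
\[
s^\top B's\le\tr(\Sigma B')\,s^\top\Sigma^{-1}s\le\tr(\Sigma B')\|s\|_w^2\prec\tau^3n^{-\kappa_\beta}.
\]
When the trace is small, $\E\exp(2\xi^\top B'\xi)\le\exp(4\tr(\Sigma B'))$. Hence $\E e^{2|\Lambda_1|}\to1$ and $\E e^{2|\Lambda_2|}\to1$. The Cauchy--Schwarz inequality gives $\E e^{|\Lambda|}\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}
We find parameters $\theta_1$ and $\theta_2$ with two properties. The series $Y^{(1)}$ and $Y^{(2)}$ can be coupled so that they differ in at most $k$ places with probability $1-o(1)$. The laws of their standardized versions are at distance $1-o(1)$.

This suffices. Under $\theta_1$, let the adversary replace $Y^{(1)}$ by $Y^{(2)}$ whenever this is allowed. Under $\theta_2$, let the adversary do nothing. The two laws of $X$, and hence those of $(Y^*)^\circ$, then differ by $o(1)$. By the triangle inequality, one of them is at distance at least $1/2-o(1)$ from its target.

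First let $K\ge1$, $\delta<1/2$ and $\kappa>\delta$. We may decrease $\kappa$ so that $\delta<\kappa<1/2$. Put $h=\lfloor n^{\kappa+\delta}\rfloor=o(n)$. Take white noise, with the means
\[
m_i^{(1)}=\Delta_n1_{\{i>n/2\}},\qquad m_i^{(2)}=\Delta_n1_{\{i>n/2+h\}} .
\]
Under the coordinatewise maximal coupling, the two series differ at each of the $h$ intermediate times independently, with probability at most $\Delta_n/2$. So they differ in at most $k$ places with probability $1-o(1)$.

Subtract the average of the first half of the sample from the average over the intermediate times, and divide by the sample standard deviation. This statistic is invariant. As $h\Delta_n^2\to\infty$, it equals $\Delta_n(1+o_P(1))$ under $\theta_1$ and $o_P(\Delta_n)$ under $\theta_2$.

In the remaining cases $\kappa>1/2$, and we may assume $\kappa<1$. Let both means vanish. Let $Y^{(2)}$ be white noise, and let $Y^{(1)}$ be an AR(1) process with variance one and coefficient $a_n=n^{\kappa-1}/\log n$. Assumption \ref{A1} holds for large $n$.

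Given the past, the laws of the $i$-th observations differ by at most $Ca_n(1+|Y^{(1)}_{i-1}|)$ in total variation. Successive maximal coupling therefore gives $O(na_n)=o(k)$ differences in expectation. Since $\sqrt n\,a_n\to\infty$, the sample autocorrelation at lag one separates the two standardized series.
\end{proof}

\end{document}
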